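# Agnostic Learning of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to predict random subsets of $n$ items, under log loss, as well as the best determinantal point process (DPP), with no assumption on the data. Fitting the best DPP is NP-hard. We give an improper learner whose loss exceeds that of the best DPP by at most $\epsilon n$, and which runs in time $n^{\tilde O(1/\epsilon)}$. From it we derive a polynomial time learner whose loss is within a factor $1+\epsilon$ of the best DPP, up to an additive $\epsilon$, for every fixed $\epsilon$. We also determine the exponent of the problem for statistical query algorithms: excess loss $n^{1-\alpha}$ has complexity $\exp(n^{\alpha\pm o(1)})$, even for real symmetric kernels.

## 1 Introduction

Many prediction problems concern sets: the products in a shopping basket, the sentences in a summary, the results shown for a query. Items in such sets interact, since choosing one makes its close substitutes less likely. Determinantal point processes are a standard model of this effect [KT12]. A DPP is described by an $n\times n$ matrix $K$, its kernel, and contains a given set $S$ with probability $\det K_S$.

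Sampling and inference are easy once $K$ is known. Learning is much less understood, especially when the data was not generated by any DPP.

We consider this agnostic problem. The learner sees sets drawn from an arbitrary distribution $D$. It should output a distribution $Q$, which it can evaluate and sample, such that
$$\mathbb E_{X\sim D}\log\frac1{Q(X)}\ \le\ \inf_K\ \mathbb E_{X\sim D}\log\frac1{P_K(X)}+\Delta .$$
We do not require $Q$ to be a DPP.

**Our main result is that excess loss $\Delta$ is attainable in time $\exp(\tilde O(n/\Delta))$, and that statistical query algorithms cannot improve the power of $n/\Delta$.** The algorithm also works online against adversarial data, and it competes with nonsymmetric DPPs and all strongly Rayleigh distributions. When the sets are small, an error of $\epsilon n$ can exceed the optimal loss itself. We therefore also give a polynomial time approximation scheme with a multiplicative guarantee.

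**Previous work.** In practice DPPs are fitted by local methods [GKFT14, MS15], which have no global guarantee. Urschel et al. [UBMR17] recover a real kernel from its own samples when its nonzero entries are large and its graph has a basis of short cycles. Baraud [Bar26] studies robust estimation from the statistical side.

The closest work is that of Grigorescu, Juba, Wimmer and Xie [GJWX22]. They prove that the optimal log loss on a data set is NP-hard to approximate within a factor $1+\Theta(1/\log^9n)$. They also show that a diagonal kernel achieves a factor $(1+o(1))\log m$ on $m$ examples, and a factor close to one when every item is rare. To our knowledge these were the best polynomial time guarantees for arbitrary data.

Our upper bound uses a technique of Hazan, Livni and Mansour [HLM15]: truncate the Neumann series of a matrix inverse that depends on an observed subset, and learn the resulting polynomial as a linear predictor. We control the truncation through a zero-free region, as in Barvinok's method [Bar16]. Our main lower bound combines moment matching [DKS17] with hidden labels on the items, as in planted constraint satisfaction [FPV15]. Its new ingredient is a random matrix that has Gaussian low order moments and an atypically large determinant.

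**Is finding a good kernel necessary for prediction?** The hardness result of [GJWX22] concerns the value of the best DPP. A learner that may do better than every DPP need not reveal this value, so that result does not apply to it. Nor does improper learning make the task trivial. Memorizing the sample is useless, because loss is measured on fresh data.

Ignoring the interactions is also insufficient. Suppose the items form $n/2$ pairs and each set contains one random item from every pair. The best DPP has loss $\frac n2\log2$, while every product distribution has loss at least $n\log 2$.

## 2 Problem Setup and Main Result

A distribution $P_K$ on subsets $Y\subseteq[n]$ is a DPP with kernel $K$ if $\Pr[S\subseteq Y]=\det K_S$ for all $S$. We use four nested classes:

- $\mathcal P_{\rm proj}$: DPPs whose kernel is a real symmetric projection.
- $\mathcal P_{\rm Herm}$: DPPs with a Hermitian kernel $0\preceq K\preceq I$. This is the usual model.
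- $\mathcal P_{\rm con}$: DPPs with a possibly nonsymmetric kernel satisfying $\|2K-I\|\le1$.
- $\mathcal P_{\rm st}$: the stable distributions of Definition 1 below.

Write $\mathcal L(Q)=\mathbb E_{X\sim D}\log(1/Q(X))$ and $\mathrm{opt}(\mathcal P)=\inf_{P\in\mathcal P}\mathcal L(P)$.

### 2.1 Main Result

For $0<\epsilon\le1$ let
$$k=\Big\lceil \frac6\epsilon\log\frac3\epsilon\Big\rceil,\qquad \Gamma=\sum_{j\le k}\binom nj\le(n+1)^k .$$

**Theorem 1 (Main Result).** There is an algorithm that takes $O(\Gamma\epsilon^{-4}\log(2/\delta))$ samples from an arbitrary $D$ and, with probability $1-\delta$, returns $Q$ with
$$\mathcal L(Q)\le \mathrm{opt}(\mathcal P_{\rm st})+\epsilon n .$$
Learning, evaluating and sampling $Q$ take time $\mathrm{poly}(n,\Gamma,1/\epsilon,\log(1/\delta))$.

The next theorem replaces the scale $n$ by the optimal loss.

**Theorem 2.** For every $0<\epsilon\le 1/4$ there is an algorithm that, given samples from an arbitrary $D$, returns with probability $1-\delta$ a distribution $Q$ with
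$$\mathcal L(Q)\le(1+\epsilon)\,\mathrm{opt}(\mathcal P_{\rm Herm})+\epsilon .$$
On this event, learning, evaluating and sampling $Q$ take time $\mathrm{poly}(n,\log(1/\delta))\cdot(s+2)^{c(\epsilon)}$. Here $s=\mathbb E|X|\le n$ and $c(\epsilon)=(1/\epsilon)^{O(1/\epsilon)}$.

A *statistical query learner* [Kea98] accesses $D$ through $q$ adaptively chosen functions $\varphi$ with values in $[-1,1]$. For each it receives some number within $\tau$ of $\mathbb E_D\varphi$. Its computation and its output are unrestricted. It *achieves* a guarantee if it meets it with probability at least $1/2$, for every $D$ and all valid answers. The learner of Theorem 1 is a gradient method, so it can be run in this model with $q,1/\tau\le\mathrm{poly}(n,\Gamma,1/\epsilon)$.

**Theorem 3.** The following hold for statistical query learners.

1. For every $\theta\in(0,1)$ there is $\epsilon_0>0$ such that, for $1/n\le\epsilon\le\epsilon_0$, achieving loss $\mathrm{opt}(\mathcal P_{\rm proj})+\epsilon n$ requires
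$$q/\tau+n\ \ge\ \exp\big(\epsilon^{-(1-\theta)}\big)/n .$$
The same bound holds for achieving loss $(1+\epsilon)\,\mathrm{opt}(\mathcal P_{\rm proj})+\epsilon$.
2. For $2/n\le\epsilon\le1/24$, achieving loss $\mathrm{opt}(\mathcal P_{\rm con})+\epsilon n$ requires
$$q/\tau+n\ \ge\ (\epsilon n)^{1/(48\epsilon)}/(2n).$$

In the statistical query model, these results give the following picture.

- For all four classes and every fixed $\alpha\in(0,1]$, excess loss $n^{1-\alpha}$ has complexity $\exp(n^{\alpha\pm o(1)})$. In particular, coming within one nat of the best real DPP has complexity $\exp(n^{1-o(1)})$.
- Hermitian DPPs admit a polynomial time approximation scheme, but no fully polynomial one.
- For nonsymmetric kernels and small constant $\epsilon$, excess loss $\epsilon n$ has complexity $n^{\tilde\Theta(1/\epsilon)}$.

### 2.2 Regret minimization against all kernels

Identify a set with its vector $x\in\{\pm1\}^n$, where $+1$ means membership, and write $x^S=\prod_{i\in S}x_i$. For each item $v$ define the feature vector
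$$\phi_v(x)=\big(x^S:\ S\subseteq[v-1],\ |S|\le k\big).$$
Weights $w=(w_1,\dots,w_n)$ define the distribution
$$Q_w(x)=\prod_{v=1}^n\frac{\exp(x_v\,w_v\cdot\phi_v(x))}{2\cosh(w_v\cdot\phi_v(x))}.$$
Each factor is a conditional probability of $x_v$ given the earlier coordinates. Hence $Q_w$ is normalized and can be sampled one item at a time.

> **Algorithm 1.** Input: $\epsilon,T$. Set $\eta=1/(\epsilon\sqrt{\Gamma T})$ and $w^1=0$.
>
> For $t=1,\dots,T$:
> 1. Predict $Q_{w^t}$ and observe $x^t$.
> 2. For each $v$, let $w_v^{t+1}$ be the projection onto the Euclidean ball of radius $2/\epsilon$ of
> $$w_v^t+\eta\,\big(x^t_v-\tanh(w^t_v\cdot\phi_v(x^t))\big)\,\phi_v(x^t).$$

**Theorem 4.** For every sequence $x^1,\dots,x^T$ and every $P\in\mathcal P_{\rm st}$,
$$\sum_t\log\frac1{Q_{w^t}(x^t)}\ \le\ \sum_t\log\frac1{P(x^t)}+\frac{\epsilon nT}2+\frac{4n\sqrt{\Gamma T}}\epsilon .$$

All proofs are in the Appendix.

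## 3 Preliminaries and Notations

### 3.1 Notations

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We abbreviate $\mathbb E_D\varphi$ to $D\varphi$, and write $\mathrm{Ent}(N)$ for the entropy of a distribution $N$. Let $p_i=\Pr_D[i\in X]$ and $H=\sum_ih(p_i)$, where $h$ is the binary entropy.

We use these standard facts about $Y\sim P_K\in\mathcal P_{\rm Herm}$ [KT12].

- The restriction $Y\cap A$ has kernel $K_A$, and the complement of $Y$ has kernel $I-K$.
- Deleting each item $j$ independently with probability $a_j$ gives the kernel $\Lambda K\Lambda$, where $\Lambda=\mathrm{diag}(\sqrt{1-a_j})$.
- If $K_J\prec I$, then conditioning on $Y\cap J=\emptyset$ gives the kernel $K+K_{\cdot J}(I-K_J)^{-1}K_{J\cdot}$ on the remaining items.

### 3.2 The comparison class

**Definition 1.** A distribution $P$ on $\{\pm1\}^n$ is *stable* if
$$F_P(z)=\mathbb E_{y\sim P}\prod_i(1+z_iy_i)$$
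is nonzero whenever $z\in\mathbb C^n$ and all $|z_i|<1$.

Expanding the product shows that $P$ is a DPP with kernel $K$ exactly when
$$F_P(z)=\det\big(I+\mathrm{diag}(z)(2K-I)\big).\tag{1}$$
Thus $\mathcal P_{\rm con}\subseteq\mathcal P_{\rm st}$; see also [AASV21]. The nonsymmetric DPPs of [GBDK19] have $K=L(I+L)^{-1}$ with $L+L^\top\succeq0$. They lie in $\mathcal P_{\rm con}$ because $2K-I=(L-I)(L+I)^{-1}$ is a contraction.

The substitution $z\mapsto(1+z)/(1-z)$ shows that $P$ is stable exactly when its generating polynomial has no zero with all variables in the open right half-plane. This holds for strongly Rayleigh distributions, including DPPs conditioned on their size. Indeed, their homogenized generating polynomials have no zeros with all variables in the upper half-plane [BBL09], and homogeneity allows us to rotate the half-plane.

## 4 Learning without recovering the kernel

### 4.1 Approximating a stable distribution

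For a DPP, the probability of an item given the earlier ones is a Schur complement. It involves the inverse of a matrix that depends on the observed set. After a small amount of noise, the Neumann series of this inverse converges geometrically, and stability gives the same conclusion in general.

The noise can change the distribution completely in total variation. For log loss, however, we only need a one-sided bound that holds at every point.

**Lemma 1.** For every stable $P$ there is $w$ with all $\|w_v\|\le2/\epsilon$ such that
$$Q_w(x)\ge e^{-\epsilon n/2}P(x)\qquad\text{for every }x.$$

### 4.2 Rare items

Items with $p_i$ near $0$ or $1$ contribute little to the optimal loss, so Theorem 2 cannot afford a constant error on each of them. We predict them with a simpler model.

Partition the items into $A$ and $B$. Given $X\cap A$, the *rate model* includes each $i\in B$ independently with probability $\mu_i/(1+\mu_i)$, where
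$$\mu_i(X)=c_{i0}+\sum_{j\in A\setminus X}c_{ij},\qquad c_{i0}\in[\epsilon/n,1],\quad c_{ij}\in[0,n].$$
Its log loss is at most
$$\ell_c(X)=\sum_{i\in B}\mu_i(X)-\sum_{i\in B\cap X}\log\mu_i(X),$$
which is nonnegative and convex in $c$.

**Lemma 2.** Let $\epsilon\le1/4$ and $\kappa=\epsilon^{2/\epsilon}$. Suppose $p_i\le\kappa$ for all $i\in B$. For every Hermitian DPP $P$ there are a Hermitian DPP $P'$ on $A$ and a rate model $c$ such that
$$\mathbb E\log\frac1{P'(X\cap A)}+\mathbb E\,\ell_c(X)\ \le\ (1+2\epsilon)\mathcal L(P)+3\epsilon(H+1).$$

## 5 Hiding a good kernel from statistical queries

Fix $\theta\in(0,1/2)$. In this section and its proofs, $r$ is sufficiently large, $d=\lfloor r^{1-\theta}\rfloor$, and asymptotic constants may depend on $\theta$.

We give each item a hidden Gaussian vector in $\mathbb R^r$. The associated projection DPP assigns to an $r$-set a probability proportional to the squared determinant of its vectors. We then bias the data toward large determinants in a way that polynomials of degree $d$ cannot detect.

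**Lemma 3.** Let $Z$ be an $r\times r$ standard Gaussian matrix. There is a function $g$ with $0\le g\le\exp(O(r^{\theta/4}))$ such that:

1. $g(O_1ZO_2)=g(Z)$ for all orthogonal $O_1,O_2$.
2. $\mathbb E[g(Z)p(Z)]=\mathbb E\,p(Z)$ for every polynomial $p$ of degree at most $d$.
3. $\mathbb E[g(Z)\log\det(Z)^2]\ge\log r!+\log r$.

For comparison, $\mathbb E\det(Z)^2=r!$. The surplus in item 3 lets the hidden DPP beat the uniform distribution.

**Lemma 4.** Let $b=1000r$ and let $N$ be uniform on the $r$-subsets of $[b]$. There is a random distribution $D$ on these subsets that always satisfies $\mathrm{opt}(\mathcal P_{\rm proj})\le\mathrm{Ent}(N)-4$, and such that for every fixed $\varphi$ with $|\varphi|\le1$,
$$\mathbb E\,|D\varphi-N\varphi|\le e^{-\Omega(d)}.$$

The last lemma turns such a family into a lower bound for improper learners.

**Lemma 5.** Let $N$ be a fixed distribution and $D$ a random distribution on subsets of $[n]$. Suppose that $\mathbb E|D\varphi-N\varphi|\le\beta$ whenever $|\varphi|\le1$, and that $D$ always satisfies $\mathrm{opt}(\mathcal P)\le\mathrm{Ent}(N)-\Delta-2$. Then achieving loss $\mathrm{opt}(\mathcal P)+\Delta$ on this family requires $q/\tau+n\ge1/(2\beta)$.

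## 6 Discussion and future work

We have shown that one can predict almost as well as the best DPP on arbitrary data, and we have identified the exponent in the trade-off between time and excess loss for statistical query algorithms.

Three questions remain. First, our lower bounds apply only to statistical queries, and a reduction from a standard hardness assumption for symmetric kernels would be valuable. Second, for symmetric kernels we have not excluded time $f(\epsilon)\,\mathrm{poly}(n)$. Third, the exponent $c(\epsilon)$ in Theorem 2 is far larger than Theorem 3 requires.

## A Proofs of the theorems and lemmas

### A.1 Technical Claims

**Claim 1.** Every Hermitian DPP $P=P_K$ satisfies $H\le2\mathcal L(P)$. For every $B\subseteq[n]$ it also satisfies $\sum_{i\in B}K_{ii}\le\mathcal L(P)+\sum_{i\in B}p_i$.

*Proof.* By Hadamard's inequality,
$$P(X)\le\det K_X\le\prod_{i\in X}K_{ii},\qquad P(X)\le\det(I-K)_{[n]\setminus X}\le\prod_{i\notin X}(1-K_{ii}).$$
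Multiplying the two bounds shows that $2\mathcal L(P)$ is at least the loss of a product distribution, which is at least $H$. The second bound also gives $\log(1/P(X))\ge\sum_{i\in B}K_{ii}-|X\cap B|$. Take expectations. ∎

The first inequality is an agnostic form of an entropy bound in [AOV18].

**Claim 2.** Let $p$ be a real polynomial of degree at most $m$, where $m\ge1$. If every point of $[-1,1]$ is within $1/(12m)$ of a finite set $E\subset\mathbb R$, then $|p(0)|\le2\max_E|p|$.

*Proof.* Assume $p\ne0$. Let $F(s)=p(s)\big(\frac{\sin3s}{3s}\big)^{2m}$ and $M=\max_{\mathbb R}|F|$. On $[-1/3,1/3]$ we have $|p|\le M(\sin1)^{-2m}$. For $|s|\ge1$, Chebyshev's bound on the growth of polynomials therefore gives
$$|F(s)|\le(6|s|)^m(3|s|)^{-2m}(\sin1)^{-2m}M<M,$$
since $3\sin^21>2$. So the maximum is attained in $[-1,1]$.

The function $F$ is entire of exponential type $6m$. By Bernstein's inequality, $|F'|\le6mM$ on $\mathbb R$. Hence some $s\in E$ has $|p(s)|\ge|F(s)|\ge M/2\ge|p(0)|/2$. ∎

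We also use the following consequence of the local Marchenko–Pastur law at the hard edge. The limiting density $\frac1\pi\sqrt{4-s^2}$ of the singular values exceeds $0.55$ on $[0,1]$.

**Fact 1 [AEK14, AEK17].** Fix $\theta'>0$ and let $Z$ be an $r\times r$ real standard Gaussian matrix. With probability $1-o(1)$, every interval $I\subseteq[0,1]$ of length at least $r^{\theta'-1}$ contains at least $r|I|/2$ singular values of $Z/\sqrt r$.

### A.2 Proof of Lemma 1

Let $\rho=1-\epsilon/2$. Obtain $\tilde P$ from $P$ by flipping each coordinate independently with probability $\epsilon/4$. Then
$$\tilde P(x)\ge(1-\epsilon/4)^nP(x)\ge e^{-\epsilon n/3}P(x).\tag{2}$$

Let $F_v$ be $F_P$ with $z_{v+1}=\dots=z_n=0$. Write $F_v=F_{v-1}+z_vG_v$, where $G_v$ depends only on $z_1,\dots,z_{v-1}$. By stability, $s_v=G_v/F_{v-1}$ is analytic on the open unit polydisk. It satisfies $|s_v|\le1$ there, since otherwise $z_v=-1/s_v$ would give a zero of $F_v$.

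The marginal of $\tilde P$ on the first $v$ coordinates is $2^{-v}F_v(\rho x)$. Therefore
$$\tilde P(x_v\mid x_1,\dots,x_{v-1})=\frac{1+\rho x_vs_v(\rho x)}2=\frac{e^{x_vu_v(\rho x)}}{2\cosh u_v(\rho x)},\qquad u_v=\operatorname{artanh}(\rho s_v).$$
The function $u_v$ is analytic on the polydisk and has real Taylor coefficients. It satisfies
$$|u_v|\le\operatorname{artanh}\rho\le\tfrac12\log(4/\epsilon)\le1/\epsilon .$$

Let $u_{v,j}$ be the homogeneous part of degree $j$ of $u_v$. For $x\in\{\pm1\}^n$, Cauchy's estimate for $t\mapsto u_v(tx)$ gives $|u_{v,j}(x)|\le1/\epsilon$. Thus
$$\Big|u_v(\rho x)-\sum_{j\le k}\rho^ju_{v,j}(x)\Big|\le\frac2{\epsilon^2}e^{-\epsilon k/2}\le\frac\epsilon{12}.$$
On the cube, the truncated sum has the form $w_v\cdot\phi_v(x)$ and is bounded by $2/\epsilon$. Parseval's identity gives $\|w_v\|\le2/\epsilon$.

Finally, $u\mapsto\log(2\cosh u)-x_vu$ is $2$-Lipschitz. So $Q_w(x)\ge e^{-\epsilon n/6}\tilde P(x)$, and (2) completes the proof. ∎

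### A.3 Proofs of Theorems 4 and 1

For each $v$, Algorithm 1 is projected online gradient descent on convex losses with gradients of norm at most $2\sqrt\Gamma$. By [Zin03], its regret against any point of the ball is at most
$$\frac{(2/\epsilon)^2}{2\eta}+2\eta\Gamma T=\frac{4\sqrt{\Gamma T}}\epsilon .$$
Summing over $v$ and applying Lemma 1 proves Theorem 4.

For Theorem 1, run the algorithm on $T$ samples and return $Q_{\bar w}$, where $\bar w$ is the average iterate. Let $w^*$ minimize $\mathcal L(Q_w)$ over the product of the balls. By Lemma 1, $\mathcal L(Q_{w^*})\le\mathrm{opt}(\mathcal P_{\rm st})+\epsilon n/2$.

All losses are $O(n\sqrt\Gamma/\epsilon)$. The regret bound, Azuma's inequality and convexity give, with probability $1-\delta$,
$$\mathcal L(Q_{\bar w})\le\mathcal L(Q_{w^*})+O\Big(\frac n\epsilon\sqrt{\frac{\Gamma\log(2/\delta)}T}\Big).$$
For the stated $T$ the last term is at most $\epsilon n/2$. ∎

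### A.4 Proof of Lemma 2

Let $K$ be the kernel of $P$. Delete each $j\in A$ independently with probability $a_j=\epsilon\max(1-p_j,1/n)$, and leave $B$ unchanged. Call the resulting DPP $\hat P$, its kernel $\hat K$, and its restriction to $A$ $P'$.

We have $\hat P(X)\ge P(X)\prod_{j\in X\cap A}(1-a_j)$. Since $\log\frac1{1-a_j}\le2a_j$ and $2p(1-p)\le h(p)$,
$$\mathcal L(\hat P)\le\mathcal L(P)+\epsilon H+2\epsilon.\tag{3}$$

Fix $X$ and let $J=A\setminus X$. Since $K\preceq I$, we have $I-\hat K_J\succeq\mathrm{diag}(a_j)_{j\in J}$. Let $\tilde K$ be the kernel of $Y\sim\hat P$ conditioned on $Y\cap J=\emptyset$. For $i\in B$,
$$\tilde K_{ii}\le\nu_i(X):=K_{ii}+\sum_{j\in A\setminus X}|K_{ij}|^2/a_j .$$
The inequalities of Fischer and Hadamard now give
$$\hat P(X)\le\Pr[Y\cap J=\emptyset]\,\det\tilde K_X\le\Pr[Y\cap J=\emptyset]\,\det\tilde K_{X\cap A}\prod_{i\in X\cap B}\nu_i=P'(X\cap A)\prod_{i\in X\cap B}\nu_i.\tag{4}$$

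Choose the rates $\mu_i=\epsilon^2\nu_i+\epsilon/n$. Their coefficients lie in the allowed ranges. Since $\sum_j|K_{ij}|^2\le K_{ii}$ and $\Pr[j\notin X]\le a_j/\epsilon$, we have $\mathbb E\mu_i\le2\epsilon K_{ii}+\epsilon/n$. Put $p_B=\sum_{i\in B}p_i$. By (4) and Claim 1,
$$\mathbb E\log\frac1{P'(X\cap A)}+\mathbb E\ell_c\le\mathcal L(\hat P)+2p_B\log\frac1\epsilon+2\epsilon(\mathcal L(P)+p_B)+\epsilon .$$
Finally, $H\ge p_B\log(1/\kappa)=(2/\epsilon)\,p_B\log(1/\epsilon)$. So each of the two terms involving $p_B$ is at most $\epsilon H$. Apply (3). ∎

### A.5 Proof of Theorem 2

Estimate every $p_i$ within $\kappa/4$. Let $B_0$ contain the items with estimate at most $\kappa/2$, let $B_1$ contain those with estimate at least $1-\kappa/2$, and let $C$ contain the rest. Items in $C$ have $p_i\ge\kappa/4$ and $h(p_i)\ge\kappa/4$. Hence $|C|\le4\min(s,H)/\kappa$.

The output $Q$ generates a set in three stages.

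1. It draws $X\cap C$ from the model of Theorem 1, learned with accuracy $\epsilon\kappa$. The excess loss is at most $\epsilon\kappa|C|\le4\epsilon H$.
2. Given $X\cap C$, it draws $B_1\setminus X$ from a rate model for the complemented data.
3. Given $X\cap(C\cup B_1)$, it draws $X\cap B_0$ from a second rate model.

On its box of parameters, $\ell_c$ is convex, and its magnitude and Lipschitz constant are $\mathrm{poly}(n/\epsilon)$. As in A.3, gradient descent minimizes $\mathbb E\ell_c$ to within $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. We fit both rate models this way.

Let $P$ be any Hermitian DPP. Apply Lemma 2 with $B=B_0$. Then complement both the data and the resulting DPP on $C\cup B_1$, and apply the lemma with $B=B_1$. This gives a Hermitian DPP on $C$ and two rate models whose total loss, measured by $\ell_c$ for the rate models, is at most $(1+2\epsilon)^2\mathcal L(P)+O(\epsilon)(H+1)$.

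Adding the errors of the three stages and using $H\le2\mathcal L(P)$,
$$\mathcal L(Q)\le(1+O(\epsilon))\mathcal L(P)+O(\epsilon).$$
Rescale $\epsilon$ and $\delta$ by constants. The time bound follows from $|C|\le4s/\kappa$. ∎

### A.6 Proof of Lemma 3

Let $t=r^{\theta/4}$ and $m=\lceil16/\theta\rceil$. We build a matrix one row at a time. The first $r-m$ rows follow the standard Gaussian law $\gamma$ on $\mathbb R^r$. Each of the last $m$ rows follows a modified law.

**The modified law.** Let $W=\sum_ix_ix_i^\top$, summed over the rows already chosen. Its null space has dimension between $1$ and $m$ almost surely. Let $y(x)$ be the squared norm of the projection of $x$ onto this null space, and let
$$S(x)=(x^\top W^jx)_{0\le j<d}.$$
Let $\gamma'$ be $\gamma$ conditioned on $t\le y\le2t$. Let $\nu,\nu'$ be the laws of $S$ under $\gamma,\gamma'$, and let $f$ be the density of $\nu'$ with respect to $\nu$. We draw the next row from
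$$\gamma_W=\min\big(1,1/f(S)\big)\,\gamma'+\big(1-f(S)\big)_+\,\gamma .$$
Under $\gamma_W$, the law of $S$ is $\min(f,1)\nu+(1-f)_+\nu=\nu$. In particular, $\gamma_W$ is a probability measure. Its density with respect to $\gamma$ is at most $1+1/\gamma(t\le y\le2t)\le e^t$.

The first component of $\gamma_W$ has mass $1-\mathrm{TV}(\nu,\nu')$, and the second is dominated by $\gamma$. Hence
$$\mathbb E_{\gamma_W}\log y\ge\big(1-\mathrm{TV}(\nu,\nu')\big)\log t-O(1).\tag{5}$$

After choosing all rows, multiply the matrix on both sides by independent Haar orthogonal matrices. Let $g$ be the density of the result with respect to the Gaussian law. Then $g\le e^{mt}$ and item 1 holds.

**Moments.** Let $\mathcal I$ be the space of polynomials of degree at most $d$ in a symmetric matrix that are invariant under orthogonal conjugation. Each is a function of the traces of the first $d$ powers. For $j\le d$, the trace of $(W+xx^\top)^j$ is determined by $W$ and $S(x)$. So for $p\in\mathcal I$,
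$$\mathbb E_{\gamma_W}p(W+xx^\top)=\mathbb E_\gamma\, p(W+xx^\top).$$
The right side, as a function of $W$, again belongs to $\mathcal I$. By backward induction over the rows, $p(Z^\top Z)$ has its Gaussian expectation for every $p\in\mathcal I$.

Now average any polynomial of degree at most $d$ in $Z$ over rotations on both sides. The result is a symmetric polynomial in the squared singular values, so it equals $p(Z^\top Z)$ for some $p\in\mathcal I$. This proves item 2.

**The laws $\nu$ and $\nu'$ are close.** Divide $[0,1]$ into $24d$ equal intervals. Complete the first $r-m$ rows to a Gaussian square matrix $Z_0$, using independent rows. By Fact 1, with probability $1-o(1)$ every interval contains at least $r^\theta/48$ singular values of $Z_0/\sqrt r$. Assume this event.

Each of our $m$ matrices $W$ differs from $Z_0^\top Z_0$ by a matrix of rank at most $2m$. Let $\lambda_i$ be the positive eigenvalues of $W$. By interlacing, every interval contains at least $r^\theta/50$ of the numbers $\sqrt{\lambda_i/r}$.

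In an eigenbasis of $W$,
$$S=y\,e_0+\sum_i\xi_ia_i,\qquad a_i=(1,\lambda_i,\dots,\lambda_i^{d-1}),\quad e_0=(1,0,\dots,0).$$
Under both $\gamma$ and $\gamma'$, the $\xi_i$ are independent $\chi^2_1$ variables, independent of $y$. We show that their fluctuations hide the change in $y$.

The $\chi_1^2$ density is at least $\omega/20$, where $\omega(u)=2\sin^2(\pi u)\mathbf 1_{[1,2]}(u)$ is a probability density. So we may generate the $\xi_i$ by first placing each index in a set $J$ with probability $1/20$. We then draw $\xi_i$ from $\omega$ for $i\in J$, and from the residual law otherwise.

By a Chernoff bound, with probability $1-o(1)$ every interval contains at least $M=\lfloor r^\theta/2000\rfloor$ indices of $J$. Fix such a $J$. It contains $M$ disjoint subsets, each with one index in every interval.

Let $p$ be a univariate polynomial of degree less than $d$. For each of these subsets, apply Claim 2 to $s\mapsto p(rs^2)$, with degree bound $2d$ and the points $\pm\sqrt{\lambda_i/r}$. Summing over the subsets gives
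$$p(0)^2\le\frac4M\sum_{i\in J}p(\lambda_i)^2 .$$
By duality there is $z\in\mathbb R^J$ with $\|z\|\le2/\sqrt M$ and $\sum_iz_ip(\lambda_i)=p(0)$ for all such $p$. Equivalently, $\sum_{i\in J}z_ia_i=e_0$. Adding $u$ to $y$ therefore has the same effect on $S$ as adding $uz$ to $(\xi_i)_{i\in J}$.

The derivative of $\sqrt\omega$ has $L^2$ norm $\pi$. So a shift by $uz_i$ moves $\sqrt\omega$ by at most $\pi|uz_i|$ in $L^2$. Squared Hellinger distance is subadditive over products. Hence the shift by $uz$ changes the law of $(\xi_i)_{i\in J}$ by at most $\pi|u|\|z\|$ in total variation.

Take $u=y'-y$, with $y$ drawn under $\gamma$ and $y'$ drawn independently under $\gamma'$. Then $\mathbb E|u|\le2t+m$, and
$$\mathrm{TV}(\nu,\nu')\le o(1)+2\pi(2t+m)/\sqrt M=o(1).$$

**The determinant.** The squared determinant is the product of the squared distances of each row from the span of its predecessors. For the Gaussian rows these have laws $\chi^2_r,\dots,\chi^2_{m+1}$. Since $\mathbb E\log\chi_j^2\ge\log j-2/j$, these rows contribute at least $\log r!-2\log r-O(1)$ to the expected logarithm.

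By (5), the last $m$ rows contribute at least $(1-o(1))\,m\log t\ge(4-o(1))\log r$. This proves item 3. ∎

### A.7 Proof of Lemma 4

Let $g$ be as in Lemma 3.

**A few columns reveal little about $g$.** We first show that for any set $J$ of $j\le r/100$ columns,
$$\mathrm{Var}\big(\mathbb E[g(Z)\mid Z_J]\big)\le e^{-\Omega(d)}.\tag{6}$$
By item 2, the Hermite expansion of $g$ is $1+\sum_{l>d}g_l$. Identify $g_l$ isometrically with a symmetric tensor in $(\mathbb R^r\otimes\mathbb R^r)^{\otimes l}$. For an orthogonal projection $\Pi$, conditioning on $Z\Pi$ acts on this tensor as $(I\otimes\Pi)^{\otimes l}$.

By item 1, the variance of $\mathbb E[g\mid Z\Pi]$ depends only on the rank of $\Pi$. We may therefore average over a uniformly random $\Pi$ of rank $j$. The left side of (6) becomes
$$\sum_{l>d}\langle g_l,A_lg_l\rangle,\qquad A_l=\mathbb E\,(I\otimes\Pi)^{\otimes l}.$$
With $\Pi'$ an independent copy of $\Pi$, we have $\|A_l\|^2=\|A_l^2\|\le\mathbb E\|\Pi\Pi'\|^l$.

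Realize the range of $\Pi'$ as the column span of an $r\times j$ Gaussian matrix $U$. The singular values of an $a\times j$ Gaussian matrix, $a\ge j$, lie within $\sqrt j+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ [DS01]. Take $u=\sqrt r/10$. Except with probability $e^{-\Omega(r)}$,
$$\|\Pi\Pi'\|\le\frac{\|\Pi U\|}{\sigma_{\min}(U)}\le\frac{0.3\sqrt r}{0.8\sqrt r}<\frac12 .$$
So $\|A_l\|\le e^{-\Omega(d)}$ for all $l>d$. Since $\mathrm{Var}(g)\le e^{O(r^{\theta/4})}=e^{o(d)}$, inequality (6) follows.

**Queries.** Let $V$ be an $r\times b$ standard Gaussian matrix, and let $V_X$ consist of its columns in $X$. For $|\varphi|\le1$ define
$$\Phi(\varphi)=\mathbb E_{X\sim N}\big[(g(V_X)-1)\varphi(X)\big].$$
The covariance of $g(V_X)$ and $g(V_{X'})$ equals the variance in (6) with $j=|X\cap X'|$. For independent $X,X'\sim N$,
$$\Pr\big[|X\cap X'|\ge j\big]\le\binom rj1000^{-j},$$
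which is $e^{-\Omega(r)}$ at $j=\lceil r/100\rceil$. Therefore
$$\mathbb E_V\Phi(\varphi)^2\le e^{-\Omega(d)}+e^{-\Omega(r)}\mathrm{Var}(g)\le e^{-\Omega(d)}.\tag{7}$$
Put $\zeta=1+\Phi(1)$. When $\zeta>0$, let $D_V(X)=N(X)g(V_X)/\zeta$.

**The hidden DPP.** The projection $V^\top(VV^\top)^{-1}V$ defines the DPP $P_V(X)=\det(V_X)^2/\det(VV^\top)$ on $r$-sets. Let
$$G=\mathbb E_{X\sim N}\Big[g(V_X)\log\frac{P_V(X)}{N(X)}\Big],\qquad R=\frac{\det(VV^\top)}{\binom br\,r!}.$$
We have $\mathbb E\zeta=1$, and $\mathbb ER=1$ by the Cauchy–Binet formula. Item 3 of Lemma 3 gives $\mathbb EG\ge\log r-\mathbb E[\zeta\log R]$. Moreover,
$$\zeta\log R\le\zeta\log\zeta+R-\zeta\le\zeta(\zeta-1)+R-\zeta .$$
So $\mathbb E[\zeta\log R]\le\mathrm{Var}(\zeta)=o(1)$ by (7).

Since $P_V\le1$, we also have $G\le b\zeta$. Hence
$$\log r-o(1)\le\mathbb EG\le4+b\Pr[G\ge4\zeta]+b\,\mathbb E|\zeta-1| .$$
Together with (7), this shows that the event $\mathcal E=\{G\ge4\zeta,\ \zeta\ge1/2\}$ has probability at least $1/b$.

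Let $D=D_V$ with $V$ conditioned on $\mathcal E$. The loss of $P_V$ on $D$ is $\mathrm{Ent}(N)-G/\zeta\le\mathrm{Ent}(N)-4$. On $\mathcal E$ we also have
$$|D\varphi-N\varphi|\le2|\Phi(\varphi)|+2|\Phi(1)| .$$
By (7), the conditional expectation of the right side is at most $4b\,e^{-\Omega(d)}=e^{-\Omega(d)}$. ∎

### A.8 Proof of Lemma 5

Fix the learner's random choices and answer every query $\varphi$ by $N\varphi$. The queries and the output $Q$ are then independent of $D$. By Markov's inequality, all answers are valid for $D$ except with probability $q\beta/\tau$.

Let $\psi=\min(n,\log(1/Q))$. Then $\sum_Xe^{-\psi(X)}\le1+(2/e)^n\le2$, so Gibbs' inequality gives $N\psi\ge\mathrm{Ent}(N)-\log2$. Apply the hypothesis to $\psi/n$. Except with probability $n\beta$,
$$\mathcal L(Q)\ge D\psi\ge\mathrm{Ent}(N)-\log2-1>\mathrm{opt}(\mathcal P)+\Delta .$$
So against the oracle that answers $N\varphi$ whenever this is valid, the learner succeeds with probability at most $\beta(q/\tau+n)$. This must be at least $1/2$. ∎

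### A.9 Proof of Theorem 3

**Item 1.** Apply Lemma 4 with $\theta/2$ in place of $\theta$ and $r=\lfloor1/(1000\epsilon)\rfloor$, so that $b\le1/\epsilon\le n$. Form $m=\lfloor n/b\rfloor\ge\epsilon n/2$ disjoint blocks of $b$ items. The remaining items never appear.

Let $D$ be the product of $m$ independently chosen distributions from Lemma 4, and let $N$ be the product of the corresponding uniform distributions. A direct sum of projections is a projection, so
$$\mathrm{opt}(\mathcal P_{\rm proj})\le\mathrm{Ent}(N)-4m\le\mathrm{Ent}(N)-\epsilon n-2 .$$

Replace the blocks one at a time. This writes $D\varphi-N\varphi$ as a sum of $m$ single-block differences. Each involves a function bounded by one that is independent of that block's distribution. So Lemma 5 applies with $\beta=n\exp(-\Omega(\epsilon^{-(1-\theta/2)}))$, which gives the stated bound for small $\epsilon$.

For the multiplicative guarantee, use a single block. Then $\mathrm{opt}(\mathcal P_{\rm proj})\le b\le1/\epsilon$, so the allowed excess loss is at most $2$. Apply Lemma 5 with $\Delta=2$.

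**Item 2.** We embed parities, as Nietner [Nie23] does for free fermion distributions. Let $l=\lfloor1/(12\epsilon)\rfloor$ and $m=\lfloor n/(2l)\rfloor\ge3\epsilon n$. Choose disjoint $l$-sets $S_1,\dots,S_m$ uniformly at random. Let $N$ be uniform on $\{\pm1\}^n$, and let $D_j$ be $N$ conditioned on $x^{S_i}=(-1)^{l-1}$ for all $i\le j$. Put $D=D_m$.

Let $M$ act as a cyclic permutation on each $S_i$ and as zero elsewhere. Then
$$F_D(z)=\prod_i\big(1+(-1)^{l-1}z^{S_i}\big)=\det(I+\mathrm{diag}(z)M).$$
By (1), $D\in\mathcal P_{\rm con}$. Hence $\mathrm{opt}(\mathcal P_{\rm con})=\mathrm{Ent}(N)-m\log2\le\mathrm{Ent}(N)-\epsilon n-2$.

We have $|D_j\varphi-D_{j-1}\varphi|=|D_{j-1}(\varphi\,x^{S_j})|$. Given the earlier sets, $S_j$ is uniform among at least $(n/2l)^l\ge(\epsilon n)^l$ sets, and their parities are orthonormal under $D_{j-1}$. By Bessel's inequality, the expected difference is at most $(\epsilon n)^{-l/2}$. Since $l\ge1/(24\epsilon)$, Lemma 5 applies with $\beta=n(\epsilon n)^{-1/(48\epsilon)}$. ∎
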